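# Quantile-Based Estimation in the Seasonal Fractional Poisson Process: Limit Distributions and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mendel and Fried fit the fractional Poisson process (FPP) by matching the Mittag-Leffler distribution function to a few sample quantiles. They show consistency and asymptotic normality for independent, identically distributed return times under conditions on the quantile levels. We extend their theorem to the seasonal FPP, whose return times are dependent, and allow any fixed set of two or more levels. For twice continuously differentiable parameter curves and a polynomially shrinking bandwidth, the kernel weighted estimator is strongly consistent, uniformly over the year, and is eventually the only stationary point of its criterion. For n return times and a bandwidth of order n^(−κ) with 1/5 ≤ κ < 1, its limit is normal where the tail parameter is below one and projected normal where it equals one. Analogous results hold for curves that are constant on known parts of the year. The limits persist when the process is observed over a period of growing length τ, so that n is random. For smooth curves and κ = 1/5, the estimator attains the local minimax rate at every date. If the tail parameter has a unique, nondegenerate minimum β∗, this rate is τ^(−2β∗/5) (log τ)^(−1/5).

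***Keywords*—** fractional Poisson process; Mittag-Leffler distribution; minimax rate; quantiles; seasonality

## 1 Introduction

In the fractional Poisson process (FPP), the times between events follow a Mittag-Leffler distribution. Its tail parameter measures how strongly the events cluster, which makes the process a useful model for extremes (Blender et al., 2015; Hees et al., 2021). The parameters can be estimated by logarithmic moments (Cahoy et al., 2010), by maximum likelihood, or from the empirical Laplace transform (Dhull, 2026).

Mendel and Fried (2025) introduced a fast quantile-based (QB) estimator. They prove its consistency and asymptotic normality for independent, identically distributed (i.i.d.) return times, under nondegeneracy conditions which they conjecture to hold when one level is below 0.1797 and another above 0.5935. Their argument uses the implicit function theorem and thus concerns a solution of the estimating equations near the true parameter. In their application, however, the parameters vary over the year and the quantiles are kernel weighted. Each return time then determines the season of the next one, and the number of events in the record is random, with non-vanishing relative fluctuations. We know of no limit theory for this situation.

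We provide such a theory for twice continuously differentiable and for piecewise constant parameter curves. It contains the i.i.d. case, requires only two distinct levels, and includes the Poisson boundary, where the limit is not normal. We determine the order and the limit distribution of the number of events in a long observation period, and show that this number is asymptotically independent of the standardized estimation error. For smooth curves we also prove a lower bound, which shows that the QB estimator with a suitable bandwidth has the best possible rate. At every date, this rate is set by the season with the heaviest tail.

Several of our tools are classical. The expansion of the weighted quantiles follows Bahadur (1966) and Bhattacharya and Gangopadhyay (1990); see Cai (2002) for mixing time series of given length. Projected normal limits at a boundary go back to Chernoff (1954). Mittag-Leffler limits for event counts are due to Darling and Kac (1957), and the closest statistical results, with mixed normal limits, concern null recurrent Markov processes (Karlsen and Tjøstheim, 2001; Höpfner and Löcherbach, 2003). Ricciuti and Toaldo (2017) and Savov and Toaldo (2020) study semi-Markov processes with a state-dependent tail parameter. Logarithmic corrections caused by a minimum of that parameter appear in Fedotov and Han (2019).

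Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendix.

## 2 Methodology

### 2.1 The Quantile-Based Estimator

For $\theta=(\beta,\sigma)'\in\Theta=(0,1]\times(0,\infty)$, the Mittag-Leffler distribution (Pillai, 1990) has the distribution function
$$F_\theta(x)=1-\sum_{k=0}^\infty\frac{(-1)^k(x/\sigma)^{\beta k}}{\Gamma(1+\beta k)},\qquad x>0 .$$
This series is smooth in $(\beta,\sigma,x)\in(0,\infty)^3$. The density $f_\theta$ is positive and decreasing, with Laplace transform $1/(1+(\sigma z)^\beta)$. We write $q_\theta(\alpha)$ for the quantiles.

Throughout, $r\ge2$ and $0<\alpha_1<\dots<\alpha_r<1$ are fixed but arbitrary. The QB estimator minimizes
$$Q(\theta;x)=\frac12\sum_{i=1}^r\bigl(F_\theta(x_i)-\alpha_i\bigr)^2 \tag{1}$$
over $\Theta$, where $x$ is the vector of sample quantiles. We call $\theta$ a *stationary point* if $\nabla Q(\theta;x)'(\vartheta-\theta)\ge0$ for all $\vartheta\in\Theta$. Every local minimum is one, including those with $\beta=1$.

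Let $D_\theta$ be the $r\times2$ matrix whose $i$-th row is $\nabla_\theta F_\theta(x)'$ at $x=q_\theta(\alpha_i)$, and put
$$A_\theta=(D_\theta'D_\theta)^{-1}D_\theta',\qquad \Sigma_{ij}=\min(\alpha_i,\alpha_j)-\alpha_i\alpha_j,\qquad V_\theta=A_\theta\Sigma A_\theta' .$$
The conditions of Mendel and Fried say that two rows of $D_\theta$ are linearly independent and that no row of $A_\theta$ vanishes. The first always holds by Lemma 1(b) in the appendix, and the second follows because $A_\theta D_\theta$ is the identity. Their asymptotic covariance matrix equals $V_\theta$.

Finally, let $\Pi^0_\theta$ be the identity on $\mathbb R^2$ if $\beta<1$. If $\beta=1$, let it be the projection onto $\{y:y_1\le0\}$ in the norm $|D_\theta y|$, which replaces the first coordinate by $\min(y_1,0)$.

### 2.2 The Seasonal Model

Time is measured in years, and dates are points of the circle $\mathbb T=\mathbb R/\mathbb Z$. Let $\theta(\cdot)=(\beta(\cdot),\sigma(\cdot))'$ map $\mathbb T$ into $\Theta$. The process starts with an event at a given date $S_1$. Given the past, the return time $W_m$ has distribution $F_{\theta(S_m)}$, and
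$$S_{m+1}=S_m+W_m \bmod 1 .$$
Put $T_n=W_1+\dots+W_n$. A record of length $\tau$ contains $N=N_\tau=\max\{n:T_n\le\tau\}$ complete return times.

We consider two settings for the curve and for the weights $k_m(t)$ used at date $t$.

* **(S)** The curve is twice continuously differentiable. For a sample of size $n$, $k_m(t)=K((S_m-t)/h_n)$, where $K(u)=\frac34(1-u^2)_+$, differences of dates are taken in $[-\frac12,\frac12)$, and $h_n=cn^{-\kappa}$ with $c>0$ and $0<\kappa<1$. We put $\eta_n=h_n$.
* **(P)** The curve is constant on each of finitely many known arcs of positive length that partition $\mathbb T$. The weight $k_m(t)$ is one if $S_m$ lies in the arc containing $t$, and zero otherwise. We put $h_n=1$ and $\eta_n=0$.

With one arc, (P) is the i.i.d. model. With 365 arcs, it is the daily model of Mendel and Fried with a bandwidth of one day.

Define the normalized weights, the weighted distribution function and the effective sample size by
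$$\bar k_m(t)=\frac{k_m(t)}{\sum_{l\le n}k_l(t)},\qquad \hat F_t(x)=\sum_{m\le n}\bar k_m(t)\mathbf 1\{W_m\le x\},\qquad \nu_n(t)=\frac1{\sum_{m\le n}\bar k_m(t)^2}.$$
A weighted sample quantile is any $\hat q_i(t)$ with $|\hat F_t(\hat q_i(t))-\alpha_i|\le\max_m\bar k_m(t)$. Ties have probability zero, so this covers the definition of Mendel and Fried. The estimator $\hat\theta_n(t)$ minimizes (1) at $x=\hat q(t)$. It is defined arbitrarily if all weights vanish or if there is no unique minimizer.

## 3 Asymptotic Results

### 3.1 Consistency and Limit Distribution

The dates $S_m$ form a Markov chain. It has a stationary density $p$ that is bounded above and away from zero, and continuously differentiable under (S); see Lemma 2. Put
$$\beta_*=\min_s\beta(s),\qquad a(\tau)=a_\theta(\tau)=\left(\int_{\mathbb T}p(s)\,(\sigma(s)/\tau)^{\beta(s)}\,ds\right)^{-1}. \tag{2}$$
Let $R$ be the subordinator with $\mathrm E\,e^{-\lambda R(u)}=\exp(-u\lambda^{\beta_*})$, and let $M=R(1)^{-\beta_*}$. In particular, $M=1$ if $\beta_*=1$.

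Write $q_i(t)=q_{\theta(t)}(\alpha_i)$. Under (S), the smoothing bias is described by the vector $b(t)$ with entries
$$b_i(t)=\frac15\left(\frac{p'(t)}{p(t)}\,\partial_s+\frac12\,\partial_s^2\right)F_{\theta(s)}(q_i(t))\Big|_{s=t}. \tag{3}$$
Under (P) we set $b=0$. Let $\mu(t)=\sqrt{5c^5p(t)/3}\;b(t)$ under (S) with $\kappa=1/5$, and $\mu(t)=0$ otherwise.

**Theorem 1.** *Assume (S) or (P), with any fixed $r\ge2$ distinct levels.*

*(a) Almost surely, for all large $n$ and all $t$, the criterion $Q(\cdot\,;\hat q(t))$ has exactly one stationary point. This point is the global minimizer $\hat\theta_n(t)$, and*
$$\sup_{t\in\mathbb T}|\hat\theta_n(t)-\theta(t)|=O\left(\eta_n^2+\sqrt{\frac{\log n}{nh_n}}\right).$$
*The same holds with $n=N_\tau$ as $\tau\to\infty$.*

*(b) As $\tau\to\infty$, $N_\tau/a(\tau)\xrightarrow{d}M$.*

*(c) Under (S), let $\kappa\ge1/5$ and let $t_1,\dots,t_d$ be distinct dates. Under (P), let these dates lie in distinct arcs. Then, jointly in $j$,*
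$$\sqrt{\nu_n(t_j)}\,\bigl(\hat\theta_n(t_j)-\theta(t_j)\bigr)\xrightarrow{d}\Pi^0_{\theta(t_j)}\Bigl(A_{\theta(t_j)}\bigl(Z_j+\mu(t_j)\bigr)\Bigr),$$
*where $Z_1,\dots,Z_d$ are independent $\mathcal N(0,\Sigma)$ vectors. This holds for $n\to\infty$, and also for $n=N_\tau$ with $\tau\to\infty$. In the second case the convergence is joint with (b), and $M$ is independent of $Z_1,\dots,Z_d$.*

For one arc and $\beta<1$, the limit is the $\mathcal N(0,V_\theta)$ distribution of Mendel and Fried, now without conditions on the levels. For $\beta=1$, the limit for the tail parameter has an atom of mass $1/2$ at zero.

Under (S), we have $\nu_N(t)/a(\tau)^{1-\kappa}\xrightarrow{d}\frac53c\,p(t)M^{1-\kappa}$. If $\beta(t)<1$ and $\kappa\ge1/5$, a deterministic normalization therefore gives a mixed normal limit. The random normalization removes the mixing and requires no knowledge of $\beta_*$ or $p$.

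### 3.2 The Optimal Rate

For $L\ge1$, let $\Theta_L=[1/L,1]\times[1/L,L]$. Let $\mathcal C_L$ be the class of $C^2$ curves with values in $\Theta_L$ whose first two derivatives are bounded by $L$.

**Theorem 2.** *Fix $t\in\mathbb T$.*

*(a) Under (S) with $\kappa=1/5$, for every $L$,*
$$\lim_{z\to\infty}\ \limsup_{\tau\to\infty}\ \sup_{\theta\in\mathcal C_L}P_\theta\Bigl(a_\theta(\tau)^{2/5}\,|\hat\theta_{N_\tau}(t)-\theta(t)|>z\Bigr)=0 .$$

*(b) Let $\mathcal U$ be a nonempty set of $\Theta$-valued $C^2$ curves that is relatively open in the $C^2$ norm. For either coordinate $j\in\{1,2\}$,*
$$\lim_{z\downarrow0}\ \liminf_{\tau\to\infty}\ \inf_{\tilde\theta}\ \sup_{\theta\in\mathcal U}P_\theta\Bigl(a_\theta(\tau)^{2/5}\,|\tilde\theta_j-\theta_j(t)|>z\Bigr)=1 ,$$
*where the infimum runs over all estimators based on the events in $[0,\tau]$.*

Suppose that $\beta$ attains its minimum only at $t_*$ and that $\beta''(t_*)>0$. Laplace's method applied to (2) gives
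$$a(\tau)\sim\frac1{p(t_*)}\sqrt{\frac{\beta''(t_*)\log\tau}{2\pi}}\left(\frac\tau{\sigma(t_*)}\right)^{\beta_*}.$$
The optimal rate is then $\tau^{-2\beta_*/5}(\log\tau)^{-1/5}$ for both parameters. It is the same at every date, including dates with exponential return times.

### 3.3 Confidence Intervals and Tests

Assume (P), or (S) with $\kappa>1/5$. If $\beta(t)<1$, Theorem 1 and the continuity of $V_\theta$ show that the Wald intervals of Mendel and Fried have asymptotically nominal coverage once $n$ is replaced by $\nu_N(t)$.

The hypothesis $\beta(t)=1$ can be tested by rejecting when $\sqrt{\nu_N(t)}\,(1-\hat\beta_N(t))$ exceeds $z_{1-\tilde\alpha}\sqrt{(V_{(1,1)})_{11}}$, where $z_{1-\tilde\alpha}$ is a standard normal quantile and $\tilde\alpha<1/2$. As $(V_\theta)_{11}$ does not depend on $\sigma$, the asymptotic level is $\tilde\alpha$.

A restriction on the bandwidth is necessary here, because a wide window mistakes a changing scale for clustering.

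**Corollary 1.** *Assume (S) with $\beta(\cdot)\equiv1$ and $\kappa<1/5$. There is a constant $\gamma>0$, depending only on the levels, such that almost surely*
$$\frac{1-\hat\beta_n(t)}{h_n^2}\longrightarrow\gamma\left(\frac{\sigma'(t)}{\sigma(t)}\right)^2 .$$

With such a bandwidth, the test eventually rejects at every date with $\sigma'(t)\ne0$.

## 4 Summary and Conclusion

We have carried the limit theory of the QB estimator over from i.i.d. samples to the seasonal FPP with smooth or piecewise constant curves, observed over a long period. Any fixed set of two or more levels may be used, and in large samples the criterion has no spurious local minima. For smooth curves and a bandwidth of order $N^{-1/5}$, the estimator has the optimal pointwise rate.

The results assume that the model is correct and that event times are recorded exactly. Optimality refers to the rate and not to the constant. For smooth curves the bandwidth has to shrink, so a window held fixed at 45 days is not covered. The quality of the approximations in finite samples remains to be studied.

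## References

Anscombe, F. J. (1952). Large-sample theory of sequential estimation. *Proc. Cambridge Philos. Soc.* 48, 600–607.

Bahadur, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* 37, 577–580.

Bhattacharya, P. K. and Gangopadhyay, A. K. (1990). Kernel and nearest-neighbor estimation of a conditional quantile. *Ann. Statist.* 18, 1400–1415.

Blender, R., Raible, C. C. and Lunkeit, F. (2015). Non-exponential return time distributions for vorticity extremes explained by fractional Poisson processes. *Q. J. R. Meteorol. Soc.* 141, 249–257.

Cahoy, D. O., Uchaikin, V. V. and Woyczynski, W. A. (2010). Parameter estimation for fractional Poisson processes. *J. Statist. Plann. Inference* 140, 3106–3120.

Cai, Z. (2002). Regression quantiles for time series. *Econometric Theory* 18, 169–192.

Chernoff, H. (1954). On the distribution of the likelihood ratio. *Ann. Math. Statist.* 25, 573–578.

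Darling, D. A. and Kac, M. (1957). On occupation times for Markoff processes. *Trans. Amer. Math. Soc.* 84, 444–458.

Dhull, M. S. (2026). Estimation and autoregressive modeling of Mittag-Leffler distributions with application in finance. arXiv:2601.06610.

Fedotov, S. and Han, D. (2019). Asymptotic behavior of the solution of the space dependent variable order fractional diffusion equation: ultraslow anomalous aggregation. *Phys. Rev. Lett.* 123, 050602.

Ferreira, R. and Simon, T. (2025). Mittag-Leffler functions and convex ordering. Preprint.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* 3, 100–118.

Hees, K., Nayak, S. and Straka, P. (2021). Statistical inference for inter-arrival times of extreme events in bursty time series. *Comput. Statist. Data Anal.* 155, 107096.

Höpfner, R. and Löcherbach, E. (2003). Limit theorems for null recurrent Markov processes. *Mem. Amer. Math. Soc.* 161(768).

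Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.

Karlsen, H. A. and Tjøstheim, D. (2001). Nonparametric estimation in null recurrent time series. *Ann. Statist.* 29, 372–416.

Lewis, T. and Thompson, J. W. (1981). Dispersive distributions, and the connection between dispersivity and strong unimodality. *J. Appl. Probab.* 18, 76–90.

Mainardi, F. (2014). On some properties of the Mittag-Leffler function $E_\alpha(-t^\alpha)$, completely monotone for $t>0$ with $0<\alpha<1$. *Discrete Contin. Dyn. Syst. Ser. B* 19, 2267–2278.

Mendel, M. and Fried, R. (2025). Parameter estimation and seasonal modification of the fractional Poisson process with application to vorticity extremes over the North Atlantic. arXiv:2511.08081, version of June 2026.

Pillai, R. N. (1990). On Mittag-Leffler functions and related distributions. *Ann. Inst. Statist. Math.* 42, 157–161.

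Ricciuti, C. and Toaldo, B. (2017). Semi-Markov models and motion in heterogeneous media. *J. Stat. Phys.* 169, 340–361.

Savov, M. and Toaldo, B. (2020). Semi-Markov processes, integro-differential equations and anomalous diffusion-aggregation. *Ann. Inst. H. Poincaré Probab. Statist.* 56, 2640–2671.

Simon, T. (2014). Comparing Fréchet and positive stable laws. *Electron. J. Probab.* 19(16).

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

## A Appendix

Choose $L$ such that the curve takes values in $\Theta_L$ and, under (S), belongs to $\mathcal C_L$. Constants $C$ and $O$-terms depend only on $L$, the levels, $c$, $\kappa$ and, under (P), the arcs.

Let $\mathcal F_m$ be generated by $W_1,\dots,W_m$. Then $S_m$ is $\mathcal F_{m-1}$-measurable, and $U_m=F_{\theta(S_m)}(W_m)$ is uniform and independent of $\mathcal F_{m-1}$. Since $W_m\ge\inf_sq_{\theta(s)}(U_m)>0$ and each $W_m$ is finite, $N_\tau$ is finite and tends to infinity almost surely.

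We use the inequality of Freedman (1975). For martingale differences $X_m$ with $|X_m|\le2$ and sum of conditional variances $\mathcal V_n$,
$$P\Bigl(\max_{l\le n}\Bigl|\sum_{m\le l}X_m\Bigr|\ge z,\ \mathcal V_n\le v\Bigr)\le2\exp\Bigl(-\frac{z^2}{2v+4z/3}\Bigr). \tag{A-1}$$
We also need two properties of the distribution, which are proved in Section A.6.

**Lemma 1.** *(a) There is a decreasing integrable function $\Lambda$ on $(0,\infty)$ with $f_\theta+|\nabla_\theta f_\theta|\le\Lambda$ for all $\theta\in\Theta_L$.*

*(b) For every $\beta\in(0,1]$, the function $\rho_\beta(x)=\partial_\beta F_{\beta,1}(x)/(xf_{\beta,1}(x))$ is strictly increasing in $x>0$.*

Since
$$\nabla_\theta F_\theta(x)=xf_\theta(x)\,\bigl(\rho_\beta(x/\sigma),\,-1/\sigma\bigr)', \tag{A-2}$$
any two rows of $D_\theta$ are linearly independent.

### A.1 Stationary Points of the Criterion

Let $\Pi_\theta$ be the projection onto the half-plane $\{y:y_1\le1\}$ in the norm $|D_\theta y|$. It is Lipschitz, uniformly in $\theta\in\Theta_L$.

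**Proposition 1.** *There is $\varepsilon_0>0$ with the following property. Let $\theta_0\in\Theta_L$ and $v_i=F_{\theta_0}(x_i)-\alpha_i$, and suppose that $|v|\le\varepsilon_0$. Then $Q(\cdot\,;x)$ has exactly one stationary point $\hat\theta$ in $\Theta$. It is the global minimizer, and*
$$\hat\theta=\Pi_{\theta_0}(\theta_0-A_{\theta_0}v)+O(|v|^2).$$

*Proof.* We first locate all stationary points. Put $d_i(\beta)=\log x_i-\log q_{\beta,1}(\alpha_i)$. Implicit differentiation gives $d_i'(\beta)=\rho_\beta(q_{\beta,1}(\alpha_i))$. By Lemma 1(b), each difference $d_{i+1}-d_i$ is thus strictly increasing in $\beta$. If $v=0$, it vanishes at $\beta_0$.

Fix $0<\varepsilon<1/L$. By compactness, the following holds for small $|v|$, uniformly in $\theta_0$. The $x_i$ increase strictly in $i$. The $d_i(\beta)$ increase strictly in $i$ for all $\beta\in[\beta_0+\varepsilon,1]$, and they decrease strictly in $i$ for all $\beta\in(0,\beta_0-\varepsilon]$.

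Write $e_i=F_\theta(x_i)-\alpha_i$, $g_i=x_if_\theta(x_i)>0$ and $\rho_i=\rho_\beta(x_i/\sigma)$. The residual $e_i$ has the sign of $d_i(\beta)-\log\sigma$, and by (A-2),
$$\partial_\sigma Q=-\sigma^{-1}\sum_ie_ig_i,\qquad \partial_\beta Q=\sum_ie_ig_i\rho_i .$$
Suppose that $\partial_\sigma Q=0$ and $\beta\ge\beta_0+\varepsilon$. At most one residual vanishes, so both signs occur, and the negative residuals come first. If $l$ is the last index with $e_l<0$, then
$$\partial_\beta Q=\sum_ie_ig_i(\rho_i-\rho_l)>0 .$$
In the same way, $\partial_\sigma Q=0$ and $\beta\le\beta_0-\varepsilon$ imply $\partial_\beta Q<0$. Neither case is compatible with stationarity, so every stationary point has $|\beta-\beta_0|<\varepsilon$. Moreover, $\partial_\sigma Q=0$ forces
$$\min_id_i(\beta)\le\log\sigma\le\max_id_i(\beta). \tag{A-3}$$
Hence all stationary points lie in any prescribed neighborhood of $\theta_0$ once $|v|$ is small.

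For $v=0$, the Hessian of $Q$ at $\theta_0$ is $D'D$, where $D=D_{\theta_0}$. This matrix is positive definite. For small $|v|$, the criterion is therefore uniformly strongly convex on a ball of fixed radius around $\theta_0$, and there is at most one stationary point.

For fixed $\beta$, the criterion increases as $\sigma$ moves away from the range (A-3). It therefore attains its minimum over $[\beta_1,1]\times(0,\infty)$ for each $0<\beta_1<\beta_0-\varepsilon$. The minimizer has $\partial_\sigma Q=0$, so it cannot have $\beta\le\beta_0-\varepsilon$, where $\partial_\beta Q<0$. It is thus the stationary point $\hat\theta$, whatever $\beta_1$ is. This shows that $\hat\theta$ exists and is the global minimizer.

Finally, strong convexity and stationarity give
$$|\hat\theta-\theta_0|^2\le C\bigl(\nabla Q(\hat\theta)-\nabla Q(\theta_0)\bigr)'(\hat\theta-\theta_0)\le C|v|\,|\hat\theta-\theta_0| .$$
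A Taylor expansion now yields $\nabla Q(\hat\theta)=D'D(\hat\theta-y)$ with $y=\theta_0-A_{\theta_0}v+O(|v|^2)$. By stationarity, $(\hat\theta-y)'D'D(\vartheta-\hat\theta)\ge0$ for all $\vartheta\in\Theta$, and by linearity for all $\vartheta$ in the half-plane. This means that $\hat\theta=\Pi_{\theta_0}y$. ∎

### A.2 The Chain of Dates

The transition density of $(S_m)$ is at least $\delta=\min_{\theta\in\Theta_L}f_\theta(1)>0$. By Doeblin's theorem, there is a unique stationary density $p$, and for bounded $g$,
$$\Bigl|\mathrm E\bigl[g(S_{m+k})\mid S_1,\dots,S_m\bigr]-\int gp\Bigr|\le2(1-\delta)^k\|g\|_\infty . \tag{A-4}$$

**Lemma 2.** *We have $\delta\le p\le C$. Under (S), $p$ is continuously differentiable and $|p'|\le C$.*

*Proof.* The chain acts on densities through
$$\mathcal L\phi(t)=\int_0^\infty\phi(t-x)f_{\theta(t-x)}(x)\,dx .$$
Choose $x_0>0$ with $\int_0^{x_0}\Lambda\le1/2$. Splitting the integral at $x_0$ and using $\sum_{k\ge0}\Lambda(x_0+k)<\infty$ gives an inequality of Doeblin–Fortet type,
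$$\|\mathcal L\phi\|_\infty\le\tfrac12\|\phi\|_\infty+C\|\phi\|_1 . \tag{A-5}$$
The densities $\mathcal L^k1$ are therefore uniformly bounded, and so is their $L^1$ limit $p$. We take the version with $p=\mathcal Lp$ everywhere, which satisfies $p\ge\delta$.

If $\phi$ is bounded and $\int\phi=0$, then $\|\mathcal L\phi\|_1\le(1-\delta)\|\phi\|_1$. Hence $\|\phi\|_1\le\|\phi-\mathcal L\phi\|_\infty/\delta$, and (A-5) gives
$$\|\phi\|_\infty\le C\|\phi-\mathcal L\phi\|_\infty . \tag{A-6}$$
Under (S), apply this to $\phi_\varepsilon=(p(\cdot+\varepsilon)-p)/\varepsilon$, for which
$$(\phi_\varepsilon-\mathcal L\phi_\varepsilon)(t)=\int_0^\infty p(t+\varepsilon-x)\,\frac{f_{\theta(t+\varepsilon-x)}(x)-f_{\theta(t-x)}(x)}{\varepsilon}\,dx .$$
By Lemma 1(a), the integrand is bounded by $C\Lambda(x)$. So $p$ is Lipschitz with constant $C$. For each $x$, the integrand then converges uniformly in $t$ as $\varepsilon\to0$, and by dominated convergence so does the integral. Applying (A-6) to $\phi_\varepsilon-\phi_{\varepsilon'}$ shows that the continuous functions $\phi_\varepsilon$ converge uniformly. ∎

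**Lemma 3.** *For every bounded measurable $g$ and every $n\ge2$, with probability at least $1-n^{-8}$,*
$$\Bigl|\sum_{m\le n}g(S_m)-n\int gp\Bigr|\le C\Bigl(n\int g^2p\Bigr)^{1/2}\log n+C\|g\|_\infty\log^2n .$$

*Proof.* We may assume that $\|g\|_\infty=1$ and that $n$ is large. Choose $k\asymp\log n$ with $(1-\delta)^k\le1/n$. Within each residue class of $m>k$ modulo $k$, the variables $g(S_m)-\mathrm E[g(S_m)\mid S_1,\dots,S_{m-k}]$ are martingale differences. By (A-4), the centerings are within $2/n$ of $\int gp$, and the conditional variances are at most $\int g^2p+2/n$. By (A-1), with probability at least $1-n^{-9}$, the sum over one class is at most
$$C\Bigl(\frac nk\log n\int g^2p\Bigr)^{1/2}+C\log n$$
in absolute value. Add these bounds over the $k$ classes. The first $k$ terms and the centerings contribute at most $2k+2$. ∎

### A.3 Consistency and Linear Expansion

Define
$$\xi_m=\bigl(\mathbf 1\{U_m\le\alpha_i\}-\alpha_i\bigr)_{i\le r},\qquad \bar\xi_n(t)=\sum_{m\le n}\bar k_m(t)\xi_m,\qquad \ell_n=\frac{\log n}{nh_n}.$$
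The $\xi_m$ are i.i.d. with mean zero and covariance $\Sigma$. Let $p_2(t)=\frac35p(t)$ under (S). Under (P), let $p_2(t)$ be the integral of $p$ over the arc containing $t$.

**Proposition 2.** *For $n\ge C$ and outside an event of probability at most $Cn^{-2}$, the following holds for all $t$. The criterion has a unique stationary point $\hat\theta_n(t)$, which is its global minimizer. Moreover, $|\bar\xi_n(t)|\le C\sqrt{\ell_n}$ and*
$$|\hat\theta_n(t)-\theta(t)|\le C\bigl(|\bar\xi_n(t)|+\eta_n^2+(nh_n)^{-1/2}\bigr). \tag{A-7}$$
*For a fixed curve, almost surely and uniformly in $t$,*
$$\hat\theta_n(t)=\Pi_{\theta(t)}\Bigl(\theta(t)+A_{\theta(t)}\bigl(\bar\xi_n(t)+\eta_n^2b(t)\bigr)\Bigr)+o\bigl(\eta_n^2+(nh_n)^{-1/2}\bigr). \tag{A-8}$$

*Proof.* Write $h=h_n$ and $H(s,x)=F_{\theta(s)}(x)$. Fix a compact interval $J\subset(0,\infty)$ whose interior contains $q_\vartheta(\alpha_i)$ for all $i$ and all $\vartheta\in\Theta_L$.

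*Weights.* Under (S), apply Lemma 3 to $K(u)u^j$ for $j=0,1,2$ and to $K(u)^2$, where $u=(s-t)/h$ and $t$ runs through a grid of mesh $n^{-3}$. The resulting sums are Lipschitz in $t$ with constant $Cn^2$. Hence, outside an event of probability $Cn^{-2}$ and uniformly in $t$,
$$\frac1{nh}\sum_{m\le n}k_m(t)\Bigl(\frac{S_m-t}h\Bigr)^j=\int K(u)u^jp(t+hu)\,du+O\Bigl(\frac{\log n}{\sqrt{nh}}\Bigr), \tag{A-9}$$
and likewise for $K^2$. Under (P), apply Lemma 3 to the indicators of the arcs. In both settings we obtain
$$C^{-1}nh\le\sum_{m\le n}k_m(t)\le Cnh,\qquad \frac1{nh}\sum_{m\le n}k_m(t)^2\to p_2(t). \tag{A-10}$$

*Bias.* Let $G_n(t,x)=\sum_m\bar k_m(t)\bigl(H(S_m,x)-H(t,x)\bigr)$. This vanishes under (P). Under (S), expand $H$ in $s$ to second order and use (A-9), Lemma 2 and $\int u^2K=1/5$. Uniformly in $t$ and $x\in J$, this gives
$$G_n(t,x)=O\bigl(h^2+h\log n/\sqrt{nh}\bigr).$$
For a fixed curve, it gives more precisely
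$$G_n(t,x)=h^2b(t,x)+o(h^2)+O\bigl(h\log n/\sqrt{nh}\bigr),$$
where $b(t,x)$ is the continuous function obtained from (3) by writing $x$ for $q_i(t)$.

*Fluctuations.* The variables
$$\Delta_{m,i}(x)=\mathbf 1\{W_m\le x\}-H(S_m,x)-\xi_{m,i}$$
are martingale differences. Since $\mathbf 1\{W_m\le x\}=\mathbf 1\{U_m\le H(S_m,x)\}$, their conditional variances are at most $|H(S_m,x)-\alpha_i|$. If $k_m(t)>0$ and $x\in J$, this is at most $C(\eta_n+|x-q_i(t)|)$.

Apply (A-1) and (A-10) on a grid of mesh $n^{-3}$ in $t$ and $x$; under (P), one $t$ per arc suffices. Outside a further event of probability $Cn^{-2}$, we obtain $|\bar\xi_n(t)|\le C\sqrt{\ell_n}$ and
$$\Bigl|\sum_m\bar k_m(t)\Delta_{m,i}(x)\Bigr|\le C\sqrt{(\eta_n+|x-q_i(t)|)\,\ell_n}+C\ell_n . \tag{A-11}$$
These bounds extend to all $t$ and all $x\in J$. Indeed, under (S) the unnormalized sums are $Cn^2$-Lipschitz in $t$, and in both settings $\sum_mk_m(t)\Delta_{m,i}(x)$ differs from a nondecreasing function of $x$ by a $Cn$-Lipschitz function.

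*Inversion.* By construction,
$$\hat F_t(x)=H(t,x)+\bar\xi_{n,i}(t)+G_n(t,x)+\sum_m\bar k_m(t)\Delta_{m,i}(x). \tag{A-12}$$
So $|\hat F_t-H(t,\cdot)|\le C\epsilon_n$ on $J$, where $\epsilon_n=\eta_n^2+\sqrt{\ell_n}$. The densities are bounded below on $J$ and $\max_m\bar k_m(t)\le C/(nh)$. It follows that $|\hat q_i(t)-q_i(t)|\le C\epsilon_n$.

Insert $x=\hat q_i(t)$ into (A-12). Because $(\eta_n+\epsilon_n)\log n\to0$, the bound (A-11) is $o((nh)^{-1/2})$ there. Thus
$$F_{\theta(t)}(\hat q_i(t))-\alpha_i=-\bar\xi_{n,i}(t)-G_n(t,\hat q_i(t))+o\bigl((nh)^{-1/2}\bigr),$$
with a remainder that is uniform over $t$ and over $\mathcal C_L$. Proposition 1 now gives the uniqueness statement and (A-7). Since $\epsilon_n^2=o(\eta_n^2+(nh)^{-1/2})$, Proposition 1 and the Borel–Cantelli lemma also give (A-8). ∎

Theorem 1(a) follows from Proposition 2, the Borel–Cantelli lemma and $N_\tau\to\infty$.

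*Proof of Corollary 1.* Put $y_i=-\log(1-\alpha_i)$ and $g_i=y_ie^{-y_i}$. Differentiating the exponential distribution function in (3) gives
$$b_i(t)/g_i=b_0(t)-\tfrac1{10}\,y_i\,\bigl(\sigma'(t)/\sigma(t)\bigr)^2,$$
where $b_0$ does not depend on $i$. By (A-2), the first coordinate of $A_{\theta(t)}b(t)$ is the slope in the least squares regression of $b_i/g_i$ on $\rho_1(y_i)$, with intercept and weights $g_i^2$. Since $\rho_1$ is strictly increasing, the slope of $y_i$ in this regression is positive; call it $10\gamma$. For $\kappa<1/5$ we have $\sqrt{\ell_n}=o(h_n^2)$, and the claim follows from (A-8). ∎

### A.4 Limit Distribution for a Random Number of Events

Write $a=a(\tau)$ and $g_\lambda(s)=(\lambda\sigma(s)/\tau)^{\beta(s)}$. For $\tau\ge1$ we have $\tau^{1/L}/C\le a\le C\tau$. For fixed $\lambda>0$ we have $\|g_\lambda\|_\infty\le C_\lambda\tau^{-1/L}$ and $a\int g_\lambda p\le C_\lambda$. Lemma 3 therefore gives, for fixed $u>0$ and uniformly over $\mathcal C_L$,
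$$\sum_{m\le\lceil ua\rceil}g_\lambda(S_m)=u\,a\int g_\lambda p+o_P(1). \tag{A-13}$$

The function $a\,g_1p$ is a probability density. For a fixed curve, the set $\{\beta\le\beta_*+\varepsilon/2\}$ has positive measure, so this density gives mass $O_\varepsilon(\tau^{-\varepsilon/2})$ to $\{\beta>\beta_*+\varepsilon\}$. Consequently,
$$a\int g_\lambda p=\int\lambda^{\beta(s)}\,a\,g_1(s)p(s)\,ds\longrightarrow\lambda^{\beta_*}. \tag{A-14}$$

**Lemma 4.** *For $B\ge1$, as $\tau\to\infty$,*
$$P(N\ge Ba)\le e^{1-B/4}+o(1),\qquad P(N<a/B)\le2/B+o(1).$$
*Under (S), these bounds are uniform over $\mathcal C_L$.*

*Proof.* We have $\mathrm E[e^{-W_m/\tau}\mid\mathcal F_{m-1}]=1/(1+g_1(S_m))$. So $e^{-T_n/\tau}\prod_{m\le n}(1+g_1(S_m))$ has mean one. Take $n=\lceil Ba\rceil$. By (A-13), the product exceeds $e^{B/4}$ with probability tending to one. Since $\{N\ge n\}=\{T_n\le\tau\}$, Markov's inequality gives the first bound.

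For $n=\lceil a/B\rceil$, (A-4) gives
$$(1-e^{-1})\,P(T_n>\tau)\le\sum_{m\le n}\mathrm E\bigl(1-e^{-W_m/\tau}\bigr)\le\sum_{m\le n}\mathrm E\,g_1(S_m)\le\frac1B+o(1).\qquad ∎$$

Put
$$Y_n(t)=(nh_n)^{-1/2}\sum_{m\le n}k_m(t)\xi_m .$$
The next lemma is a quantitative form of the condition of Anscombe (1952). It accounts for the fact that the bandwidth changes with the sample size.

**Lemma 5.** *For fixed $t$ we have $\mathrm E|Y_n(t)|^2\le C$. For $0<\varepsilon\le1$ and $z>0$, as $n\to\infty$,*
$$P\Bigl(\max_{n\le l\le(1+\varepsilon)n}|Y_l(t)-Y_n(t)|>z\Bigr)\le C\varepsilon^2z^{-2}+Ce^{-z^2/(C\varepsilon)}+o(1).$$
*Under (S), this is uniform over $\mathcal C_L$.*

*Proof.* By (A-4), the expected number of $m\le2n$ with positive weight at bandwidth $h_n$ is at most $Cnh_n$. This gives the moment bound.

Let $X(l,h)$ be the sum $\sum_{m\le l}k_m(t)\xi_m$ computed with bandwidth $h$. For $n\le l\le(1+\varepsilon)n$,
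$$|Y_l-Y_n|\le\varepsilon|Y_n|+\frac{|X(l,h_n)-X(n,h_n)|}{\sqrt{nh_n}}+\frac{|X(l,h_l)-X(l,h_n)|}{\sqrt{nh_n}} .$$
The first term has $L^2$ norm at most $C\varepsilon$.

The numerator of the second term is the norm of a martingale in $l$. By Lemma 3, applied at $n$ and at $\lfloor(1+\varepsilon)n\rfloor$, its conditional variances sum to at most $C\varepsilon nh_n$ with probability tending to one. Inequality (A-1), applied to each coordinate, gives the exponential term.

The third term vanishes under (P). Under (S), the maximum of its numerator is at most
$$\int_{h_n/(1+\varepsilon)}^{h_n}\max_{l\le2n}|\partial_hX(l,h)|\,dh .$$
Here $\partial_hX(l,h)$ is a martingale in $l$, and $|\partial_hK(u/h)|\le\frac3{2h}\mathbf 1\{|u|<h\}$. By the inequalities of Doob and Minkowski, the integral has $L^2$ norm at most $C\varepsilon\sqrt{nh_n}$. Chebyshev's inequality completes the proof. ∎

*Proof of Theorem 1(b) and (c).* Let $Y_n$ be the vector formed by $Y_n(t_1),\dots,Y_n(t_d)$. Let $Y\sim\mathcal N(0,\Omega)$ be independent of $R$, where $\Omega$ is block diagonal with blocks $p_2(t_j)\Sigma$.

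*Step 1.* Fix $0<u<u'$ and put $n=\lceil ua\rceil$ and $n'=\lceil u'a\rceil$. We show that
$$\bigl(Y_n,\ T_n/\tau,\ T_{n'}/\tau\bigr)\xrightarrow{d}\bigl(Y,\ R(u),\ R(u')\bigr). \tag{A-15}$$
We use products of conditional transforms, as in Jacod and Shiryaev (2003, Chapter VIII).

Fix a vector $y$ and numbers $\lambda,\lambda'\ge0$. Write $y'Y_n=\sum_{m\le n}\zeta_m$, where the $\zeta_m$ are the martingale differences in the definition of $Y_n$, and put $\zeta_m=0$ for $m>n$. Let $\lambda_m=\lambda$ for $m\le n$ and $\lambda_m=\lambda'$ for $n<m\le n'$. Define
$$X_m=\exp(\mathrm i\zeta_m-\lambda_mW_m/\tau),\qquad \chi_m=\mathrm E[X_m\mid\mathcal F_{m-1}],$$
$$v_m=\mathrm E[\zeta_m^2\mid\mathcal F_{m-1}],\qquad \gamma_m=g_{\lambda_m}(S_m).$$
Both $\max_m|\zeta_m|$ and $\max_m\gamma_m$ are bounded by deterministic null sequences. Split $X_m-1$ into $e^{\mathrm i\zeta_m}-1$, $e^{-\lambda_mW_m/\tau}-1$ and their product. The conditional mean of the second term is $-\gamma_m/(1+\gamma_m)$, and that of the product is $o(\gamma_m)$. Thus, uniformly in $m$,
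$$\chi_m=1-\tfrac12v_m-\gamma_m+o(v_m+\gamma_m).$$
The windows around distinct $t_j$ are eventually disjoint, so (A-10) gives $\sum v_m\to y'\Omega y$ in probability. With (A-13) and (A-14), we obtain
$$\prod_{m\le n'}\chi_m\xrightarrow{P}\chi=\exp\Bigl(-\tfrac12y'\Omega y-u\lambda^{\beta_*}-(u'-u)\lambda'^{\beta_*}\Bigr).$$

From the first index $m$ with $|\chi_1\cdots\chi_m|<\chi/2$ onward, replace $X_m$ and $\chi_m$ by one. This modification is predictable. Since $|\chi_m|\le1$, it changes nothing with probability tending to one. Afterward, $\prod(X_m/\chi_m)$ has mean one and modulus at most $2/\chi$. Bounded convergence gives $\mathrm E\prod X_m\to\chi$.

This is convergence of the joint Fourier–Laplace transform of $(Y_n,T_n/\tau,(T_{n'}-T_n)/\tau)$, and (A-15) follows. The case $\lambda=\lambda'=0$ also shows that $Y_n\xrightarrow{d}Y$ for deterministic $n\to\infty$.

*Step 2.* We have $\{n\le N<n'\}=\{T_n\le\tau<T_{n'}\}$, and by self-similarity $P(R(u)\le1)=P(M\ge u)$. If $u,u'\ne1$, neither $R(u)$ nor $R(u')$ has an atom at one. For bounded continuous $\varphi$, (A-15) then gives
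$$\mathrm E\bigl[\varphi(Y_n)\,\mathbf 1\{n\le N<n'\}\bigr]\to\mathrm E\varphi(Y)\;P(u\le M<u'). \tag{A-16}$$

Cover $[1/B,B]$ by a geometric grid $(u_j)$ with ratio $1+\varepsilon$ that avoids one, and put $n_j=\lceil u_ja\rceil$. Consider the event that $|Y_l-Y_{n_j}|>z$ for some $j$ and some $n_j\le l<n_{j+1}$. For fixed $B$ and $z$, the grid has $O(1/\varepsilon)$ points. By Lemma 5, the upper limit of the probability of this event therefore tends to zero with $\varepsilon$.

In the expectation of a bounded Lipschitz function, we may thus replace $(Y_N,N/a)$ by $(Y_{n_j},u_j)$ on $\{n_j\le N<n_{j+1}\}$. Sum (A-16) over $j$, and let $\varepsilon\to0$, $z\to0$ and $B\to\infty$ in this order, using Lemma 4. This proves
$$(Y_N,\ N/a)\xrightarrow{d}(Y,\ M),\qquad Y\text{ and }M\text{ independent}.$$
In particular, (b) holds.

*Step 3.* By (A-9) and (A-10), almost surely,
$$\sqrt{\nu_n(t)}\,\bar\xi_n(t)=\frac{Y_n(t)}{\sqrt{p_2(t)}}\,(1+o(1)).$$
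Under (S) we also have $\nu_n(t)\sim\frac53nh_np(t)$. So $\sqrt{\nu_n(t)}\,\eta_n^2b(t)\to\mu(t)$ under the assumptions of (c), and the remainder in (A-8) is $o(\nu_n(t)^{-1/2})$. These almost sure statements remain true along $n=N_\tau$.

If $\beta(t)<1$, the projection in (A-8) eventually has no effect. If $\beta(t)=1$, then $\Pi_{\theta(t)}(\theta(t)+y)=\theta(t)+\Pi^0_{\theta(t)}y$, and $\Pi^0_{\theta(t)}$ is continuous and positively homogeneous. The continuous mapping theorem gives (c). ∎

### A.5 Optimality of the Rate

*Proof of Theorem 2(a).* For $\kappa=1/5$, both $h_n^2$ and $(nh_n)^{-1/2}$ are of order $n^{-2/5}$. By (A-7) and (A-10), with probability at least $1-CB/a$,
$$|\hat\theta_n(t)-\theta(t)|\le Cn^{-2/5}\bigl(1+|Y_n(t)|\bigr)\qquad\text{for all }n\ge a/B .$$
Apply Lemma 5 with $\varepsilon=1$ to $O(\log B)$ dyadic blocks. It shows that $\max_{a/B\le n\le Ba}|Y_n(t)|$ is asymptotically bounded in probability, uniformly over $\mathcal C_L$. Lemma 4 with large $B$ finishes the proof. ∎

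For the lower bound we use a classical representation (see Mainardi, 2014). For $\beta<1$,
$$1-F_{\beta,1}(x)=\int_{\mathbb R}\exp(-xe^y)\,\psi_\beta(y)\,dy,\qquad \psi_\beta(y)=\frac{\sin\pi\beta}{2\pi(\cosh\beta y+\cos\pi\beta)} . \tag{A-17}$$
A return time is thus a product of an exponential variable with mean $\sigma$ and an independent factor $e^{-y}$, where $y$ has density $\psi_\beta$.

On compact subsets of $0<\beta<1$, these densities have uniformly exponential tails, and the first two $\beta$-derivatives of $\log\psi_\beta(y)$ are bounded by a multiple of $1+y^2$. A Taylor expansion bounds the Kullback–Leibler divergence of $\psi_\beta$ and $\psi_{\tilde\beta}$ by a multiple of $(\beta-\tilde\beta)^2$. The analogous bound for the exponential factor is elementary. Since taking the product cannot increase the divergence,
$$\mathrm{KL}(F_\vartheta,F_{\tilde\vartheta})\le C'|\vartheta-\tilde\vartheta|^2 \tag{A-18}$$
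on each compact subset of $(0,1)\times(0,\infty)$, with $C'$ depending on the subset.

*Proof of Theorem 2(b).* We use the standard reduction to testing (Tsybakov, 2009, Chapter 2). Subtracting a small constant from the tail parameter if necessary, choose $\theta\in\mathcal U$ with $\max_s\beta(s)<1$. Constants may now depend on this curve. Put $a=a_\theta(\tau)$ and $w=a^{-1/5}$. Let $\varphi$ be smooth and supported in $[-1,1]$, with $\varphi(0)=1$.

For an integer $l_0$ and $\varepsilon>0$, let $\theta^{(l)}$ arise from $\theta$ by adding
$$l\,\varepsilon\,w^2\varphi\bigl((s-t)/w\bigr),\qquad l=0,\dots,l_0-1,$$
to the $j$-th coordinate. For large $\tau$, these perturbations have $C^2$ norm at most $Cl_0\varepsilon$. If $l_0\varepsilon$ is small, all the curves therefore lie in $\mathcal U$ and in a common class $\mathcal C_L$. Since $w^2\log\tau\to0$, Lemma 2 and (2) give $a_{\theta^{(l)}}(\tau)\ge a/C$.

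Let $n=\lceil Ba\rceil$. By the chain rule, (A-18) and (A-4), the Kullback–Leibler divergence between the laws of $(W_1,\dots,W_n)$ under $\theta$ and under $\theta^{(l)}$ is at most
$$C(l_0\varepsilon)^2w^4\sum_{m\le n}P_\theta(|S_m-t|\le w)\le C(l_0\varepsilon)^2w^4(nw+1)\le C(l_0\varepsilon)^2B .$$
Couple these two laws maximally. If the two vectors agree and $N<n$, then the two records on $[0,\tau]$ agree. By Pinsker's inequality and Lemma 4, the total variation distance between the laws of the records is at most
$$\omega=Cl_0\varepsilon\sqrt B+e^{1-B/4}+o(1).$$

For any estimator, the $l_0$ events $\{|\tilde\theta_j-\theta_j^{(l)}(t)|<\varepsilon w^2/2\}$ are disjoint. One of them has $P_\theta$-probability at most $1/l_0$. For this $l$,
$$P_{\theta^{(l)}}\Bigl(a_{\theta^{(l)}}(\tau)^{2/5}\,|\tilde\theta_j-\theta^{(l)}_j(t)|\ge\varepsilon/C\Bigr)\ge1-1/l_0-\omega .$$
Choose $l_0$ and $B$ large, and then $\varepsilon$ small. ∎

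### A.6 Derivatives of the Mittag-Leffler Distribution

*Proof of Lemma 1(a).* Move the contour of the Laplace inversion to the rays $\arg z=\pm3\pi/4$. This gives
$$f_\theta(x)=\frac1{2\pi\mathrm i}\int\frac{e^{xz}}{1+(\sigma z)^\beta}\,dz .$$
On these rays, $|1+(\sigma z)^\beta|\ge(1+|\sigma z|^\beta)/C$ for all $\beta\le1$. Hence, for $\theta\in\Theta_L$,
$$\Bigl|\nabla_\theta\frac1{1+(\sigma z)^\beta}\Bigr|=\Bigl|\frac{(\sigma z)^\beta}{(1+(\sigma z)^\beta)^2}\Bigr|\,\bigl|(\log\sigma z,\ \beta/\sigma)\bigr|\le C\min(|z|,1/|z|)^{1/(2L)} .$$
It follows that
$$|\nabla_\theta f_\theta(x)|\le\Lambda_1(x)=C\int_0^\infty e^{-xy/\sqrt2}\min(y,1/y)^{1/(2L)}\,dy .$$
The function $\Lambda_1$ is decreasing, and it is integrable by Fubini's theorem. Integrating along the segment from $(1,1)$ to $\theta$ gives $f_\theta(x)\le e^{-x}+C\Lambda_1(x)$. ∎

The argument for part (b) is an infinitesimal version of the fact that convolution with a log-concave density preserves the dispersive order (Lewis and Thompson, 1981). Other comparisons of Mittag-Leffler functions across their index are given by Simon (2014) and by Ferreira and Simon (2025).

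*Proof of Lemma 1(b).* Let $\beta<1$ and
$$y_\beta(u)=\frac1\beta\log\frac{\sin\pi\beta u}{\sin\pi\beta(1-u)},\qquad 0<u<1 .$$
Then
$$\partial_uy_\beta(u)=\pi\cot\pi\beta u+\pi\cot\pi\beta(1-u)=1/\psi_\beta(y_\beta(u)).$$
So $y_\beta$ is the quantile function of $\psi_\beta$. Both cotangents have a negative derivative in $\beta$, so $\partial_\beta y_\beta(u)$ is strictly decreasing in $u$.

With $z(u)=\exp y_\beta(u)$, (A-17) reads $1-F_{\beta,1}(x)=\int_0^1e^{-xz(u)}\,du$. Locally uniformly in $\beta$, the derivative $\partial_\beta y_\beta(u)$ is bounded by a multiple of $1+|\log(u(1-u))|$. We may therefore differentiate under the integral, and we obtain
$$\rho_\beta(x)=\frac{\int_0^1\partial_\beta y_\beta(u)\,z(u)e^{-xz(u)}\,du}{\int_0^1z(u)e^{-xz(u)}\,du}.$$
Hence $\rho_\beta'(x)$ is minus the covariance of $\partial_\beta y_\beta(u)$ and $z(u)$ under the density proportional to $z(u)e^{-xz(u)}$. The first function is strictly decreasing and the second strictly increasing, so $\rho_\beta'(x)>0$.

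Now let $\beta=1$. The Laplace transform of $F_{\beta,1}$ is $1/(z(1+z^\beta))$, and part (a) allows us to differentiate it under the integral. So $\partial_\beta F_{\beta,1}$ has the transform $-\log z/(1+z)^2$ at $\beta=1$. The exponential integral $\mathrm{Ei}$ has the transform $-\log(z-1)/z$ for $z>1$. Therefore
$$\partial_\beta F_{\beta,1}(x)\big|_{\beta=1}=e^{-x}\int_0^x\mathrm{Ei}(y)\,dy,\qquad \rho_1(x)=\int_0^1\mathrm{Ei}(xu)\,du .$$
Since $\mathrm{Ei}'(y)=e^y/y>0$ for $y>0$, the function $\rho_1$ is strictly increasing. ∎
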